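# A STRONGLY POLYNOMIAL ENTERING RULE FOR THE FOREST ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qi's forest iteration method solves the stochastic transportation problem in finitely many steps when the demands have continuous distribution functions. Under the same hypothesis, we give a randomized rule for which the expected number of steps, from any starting base forest, is polynomial in the numbers of sources and destinations. The bound does not depend on the costs, the supplies or the distributions. Each step brings in one cell, by connecting two trees or by a single transportation pivot, and then applies cutting with a specified tie-breaking rule. All iterates are feasible, and their costs decrease strictly. The expected total work is also polynomial if real arithmetic, evaluations of the distributions and their quantiles, and Qi's one-dimensional equations have unit cost. In particular, every base forest is joined to an optimal one by a decreasing path of polynomial length.

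**Key words:** stochastic transportation problem; forest iteration; pivot rule; strongly polynomial bound; monotone path.

## 1. Introduction

In the stochastic transportation problem, shipments are chosen before the demands are known, and surpluses and shortages are penalized afterwards. Qi [9] solves it by moving between feasible solutions that are optimal on their supporting forests. His convergence theorem [9, Theorem 8.2] assumes continuous distribution functions and rests on the finiteness of the set of forests. The resulting bound is exponential.

Later work follows two lines. The first keeps the forests. Qi developed a dual method [10] and a finite method for generalized networks [11]. Agazzotti, Chambolle and Royer [1] recently proposed a closely related network simplex method for unbalanced optimal transport. They prove finite convergence, together with worst-case bounds for quadratic penalties.

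The second line obtains polynomial bounds from other algorithms. Scaling [5] and interior point methods [6] compute accurate approximations. Végh [14] finds exact convex cost flows in strongly polynomial time, given suitable oracles, and Cui, Li and Miao [2] extend the quadratic case to integer constraint matrices with small entries. These results do not show that a short decreasing sequence of forest steps exists.

For linear costs, the corresponding question was settled by Orlin's polynomial primal network simplex algorithm [8]. Nonlinear costs add a difficulty. Entering one cell can change the delivery to every destination of two trees, and it can remove many cells. The entering rule controls neither effect. Wolfe's minimum norm algorithm has a similar insertion and deletion structure, and it can take exponentially many steps [3].

We replace the finite bound of [9] by an expected polynomial bound, using a randomized entering rule. To our knowledge, even the existence of a decreasing path of polynomial length was not known for general continuous distributions. The polynomial has large degree, and we make no claim of practical efficiency.

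Several tools are borrowed:

- Theorem 3.1 is Goemans' lemma [12].
- Section 5 adapts Orlin's premultipliers [8]. Simulating a cycle cancellation by pivots goes back to Tarjan [13].
- Section 6 is in the spirit of Frank and Tardos [4].
- Measuring progress by the most improving circuit goes back to Weintraub [15].

Section 2 defines the steps, and Section 3 introduces an error measured in units of flow. Section 4 shows that polynomially many steps suffice on a set of cells with at most one cycle. Section 5 explains how to change that set. Section 6 provides an auxiliary objective for the analysis. The rule and its convergence theorem are in Section 7, and a small example is in Section 8.

## 2. Base Flows and Forest Steps

There are $m\ge1$ rows with supplies $a_i>0$, $n\ge1$ demand columns, and a dummy column $n+1$. The problem is

$$
\begin{aligned}
\min\quad &U(x)=\sum_{i,j}c_{ij}x_{ij}+\sum_j\phi_j(w_j),\qquad w_j=\sum_i x_{ij},\\
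\text{s.t.}\quad&\sum_jx_{ij}=a_i\quad(i=1,\dots,m),\qquad x\ge0 .
\end{aligned}\tag{2.1}
$$

Here
$$\phi_j(w)=\mathbb E\,[\,q_j^+(w-\xi_j)^++q_j^-(\xi_j-w)^+\,],\qquad q_j^\pm\ge0,$$
and the dummy column has zero costs. **Throughout, each $\xi_j$ has a finite mean and a continuous distribution function $F_j$.**

Let $a=\sum_i a_i$. We add $\operatorname{dist}(w,[0,a])^2$ to every $\phi_j$, including the dummy one. This does not change (2.1), but it ensures that minima on forests exist when the sign constraints are dropped. The function $P_j=-\phi_j'$ is now continuous, nonincreasing and onto $\mathbb R$. Write
$$D_j(t)=P_j^{-1}(t)=[d_j^-(t),d_j^+(t)].$$

Rows and columns are the nodes of a graph, in which the cell $e=(i,j)$ is an arc from $i$ to $j$. There are $N=m+n+1$ nodes and $\mu=m(n+1)$ cells. An isolated node counts as a tree. "Polynomial" means at most $N^{O(1)}$, with an absolute constant in the exponent.

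A feasible $x$ is called a *flow*. For node prices $p$, put $s_e(p)=c_{ij}+p_i-p_j$. A flow $x$ supported in a set $G$ of cells is optimal on $G$ if and only if there are prices with

$$p_j=P_j(w_j)\ \text{ for all columns},\qquad s(p)\ge0\ \text{ on }G,\qquad s(p)=0\ \text{ on }\operatorname{supp}x.\tag{2.2}$$

For such a pair and any flow $z$,

$$U(z)-U(x)=z\cdot s(p)+\sum_j\int_{w_j(x)}^{w_j(z)}\bigl(p_j-P_j(u)\bigr)\,du,\tag{2.3}$$

and each integral is nonnegative.

**Definition 2.1** A *base flow* is a flow whose support is a forest and which is optimal on that support. A cell is *violated* if $s_e(p)<0$ at the prices of the base flow. □

Base flows are the base forest triples of [9]. By (2.2) and (2.3), their prices are determined by the forest. A base flow with no violated cell is optimal.

**Definition 2.2** A *step* from a base flow with a violated cell $e=(i,j)$ consists of (a) or (b), followed by (c).

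(a) *Connecting.* If $i$ and $j$ lie in different trees, choose a positive cell $(i,j')$ and shift an amount $\delta\in(0,x_{ij'})$ from it to $e$. Take $\delta$ small enough that
$$P_j(w_j+\delta)-P_{j'}(w_{j'}-\delta)>c_{ij}-c_{ij'}.$$

(b) *Pivoting.* If $i$ and $j$ lie in one tree, send flow around the cycle formed by $e$ until a cell vanishes.

(c) *Cutting.* Minimize $U$ over the vectors that are supported in $\operatorname{supp}x$ and have the prescribed row sums, ignoring signs. Choose a minimizer $\hat x$ with the least $\|w(\hat x)-w(x)\|_1$. If $\hat x\ge0$, replace $x$ by $\hat x$ and finish. Otherwise move toward $\hat x$ until a cell vanishes, and repeat (c). □

A step makes at most $N$ cutting moves and ends at a base flow of strictly smaller cost. On each tree, the minimization in (c) amounts to Qi's monotone equation

$$\sum_j D_j(\pi_j+\lambda)\ni\sum_i a_i\tag{2.4}$$

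in the unknown $\lambda$. The sums run over the tree, and $s(\pi)=0$ on its cells.

**Remark 2.3** These are the operations of [9, Sections 6 and 7], with three adjustments: the extension of $\phi_j$ outside $[0,a]$, the tie-breaking in (c), and the restriction of (b) to one pivot. Qi's pivoting solves a complete transportation problem on the rows and columns of a tree. □

When counting work, we charge one unit for a real arithmetic operation, a comparison, a random choice, an evaluation of $P_j$ or $d_j^\pm$, or an equation of the form (2.4) with given shifts and right-hand side.

## 3. Circuits and the Flow Error

A *circuit* $Z$ is either a simple cycle with a direction of traversal, or a simple path from a column $k$ to another column $l$. Let $c(Z)$ be the cost of its forward cells minus the cost of its backward cells. We call $Z$ *$\Delta$-admissible* at $x$ if $x_e\ge\Delta$ on its backward cells. Its marginal cost after $\Delta$ units have been sent is

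$$c_x(Z,\Delta)=c(Z)+P_k(w_k-\Delta)-P_l(w_l+\Delta).$$

Terms involving $k$ and $l$ are always omitted for a cycle.

By flow decomposition, the difference of two flows is a sum of at most $2N^2$ circuits with positive amounts. The circuits can be chosen *conformal*: each changes every $x_e$ and $w_j$ only in the direction in which the whole difference does.

**Theorem 3.1** (Goemans; see [12]) Let $b\in\mathbb R^q$, $q\ge2$. Consider a sequence of positive numbers of the form $z\cdot b$, with $z\in\{0,\pm1\}^q$. If each is at most half its predecessor, the sequence has length $O(q\log q)$. □

Fix a set $G$ of cells and a pair $(x^*,p^*)$ satisfying (2.2) on $G$. Put $s^*=s(p^*)$. The *flow error* of a flow on $G$ is

$$E(x)=\sum_{e\in G:\ s_e^*>0}x_e+\sum_j\operatorname{dist}\bigl(w_j,D_j(p_j^*)\bigr).$$

By (2.3), it vanishes exactly at the flows that are optimal on $G$.

**Theorem 3.2** The following hold for flows and circuits in $G$.

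(a) If $Z$ is $\Delta$-admissible at $x$ and $c_x(Z,\Delta)<0$, then $\Delta\le E(x)$.

(b) If $E(x)>0$, such a circuit exists with $\Delta=E(x)/(8N^4)$.

(c) A sequence of base flows with positive errors, each at most half the preceding error, has polynomial length.

**Proof** We use the identity

$$c_x(Z,\Delta)=\sum_{\rm forward}s_e^*-\sum_{\rm backward}s_e^*
+\bigl(P_k(w_k-\Delta)-p_k^*\bigr)+\bigl(p_l^*-P_l(w_l+\Delta)\bigr).\tag{3.1}$$

(a) If $\Delta>E(x)$, the backward cells have $s^*_e=0$, and the last two terms are nonnegative. Hence $c_x(Z,\Delta)\ge0$.

(b) Some term of $E(x)$ is at least $E(x)/(2N^2)$. In a conformal decomposition of $x^*-x$, some circuit of amount at least $2\Delta$ passes through that cell or ends at that column. Its forward cells have $s_e^*=0$, and all other contributions to (3.1) are nonpositive. The contribution of the chosen cell or column is negative.

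(c) Let $x$ be a base flow with prices $p$. Let $z$ minimize $E$ among the flows on $\operatorname{supp}x$, and decompose $x-z$ conformally.

Consider a circuit of amount greater than $E(z)$. Its backward cells have $s_e^*=0$, and its ends satisfy $p_k\ge p_k^*$ and $p_l\le p_l^*$. All its cells have $s_e(p)=0$, so
$$0=\sum_{\rm forward}s_e^*+(p_k-p_k^*)+(p_l^*-p_l).$$
Every summand is therefore zero. Thus the circuit changes no coordinate that contributes to $E(x)$. Each remaining circuit has amount at most $E(z)$, which gives

$$E(z)\le E(x)\le(1+4N^4)E(z).\tag{3.2}$$

Now $E(z)$ is the value of a linear network flow problem with costs $0$ and $1$. Its supplies and bounds come from the fixed numbers $a_i$ and $d_j^\pm(p_j^*)$. By total unimodularity, $E(z)$ is an integer combination of these numbers with polynomially bounded coefficients. Theorem 3.1 therefore applies to the values $E(z)$, with each number repeated polynomially often in $b$. By (3.2), every $O(\log N)$ halvings of $E(x)$ force a halving of $E(z)$. □

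## 4. Sweeping a Forest

In this section $G$ is a forest containing the support of the current base flow. We want to reach an optimum on $G$ by steps. A cell that has been cut may have to enter again, so this needs an argument.

**Algorithm 4.1** (Sweep) Consider in turn every ordered pair $(k,l)$ of distinct columns in one component of $G$. While the path from $k$ to $l$ has a violated forward cell, make a step with such a cell. □

All these steps are connecting steps. Choose $\pi$ with $s(\pi)=0$ on $G$, and call $P_j(w_j)-\pi_j$ the *level* of column $j$. Let $\mathcal D$ consist of the vectors
$$\bigl(d_j^-(\pi_j+\lambda)\bigr)_j\quad\text{and}\quad\bigl(d_j^+(\pi_j+\lambda)\bigr)_j,\qquad\lambda\in\mathbb R.$$
This set is totally ordered coordinatewise.

**Definition 4.2** A change of $w$ that preserves $\sum_jw_j$ is an *averaging move with center* $d\in\mathcal D$ if every increasing coordinate ends at or below $d_j$, and every decreasing coordinate ends at or above $d_j$. Its *length* is the $\ell_1$ norm of the change. □

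Suppose such a move changes only columns in a set $J$, and $d'$ is a vector having one common level on $J$. Then

$$\sum_{j\in J}(d_j'-w_j)^+\quad\text{and}\quad\sum_{j\in J}(w_j-d_j')^+\quad\text{do not increase.}\tag{4.1}$$

Indeed, $d'\ge d$ or $d'\le d$ on $J$. In the first case, the increases reduce the first sum by their full total, and the decreases add at most that total. The second case is symmetric, and the two sums differ by a constant.

**Theorem 4.3** A step with a cell of $G$ changes $w$ by at most $N^2+1$ averaging moves. A sweep has at most $N^3$ steps.

**Proof** After the shift in Definition 2.2(a), column $j'$ still has a lower level than column $j$. Any level between them supplies a center.

Treat a cutting move one tree at a time. At $\hat x$, the columns of that tree have a common level $\lambda$. Suppose an increasing coordinate ended above $d_j^-(\pi_j+\lambda)$ and a decreasing coordinate ended below its value of $d^+$. Both changes could then be shortened, contrary to the choice of $\hat x$. So one of the two vectors of level $\lambda$ is a center for the move to $\hat x$. It is also a center for every initial part of that move. This proves the first assertion.

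Now let the entering cell go from a tree $t$ to a tree $t'$, and let $w^0$ be the vector before the step. Only the columns of these two trees change. Define $d'$ to be $w^0$ on $t'$, and give it the same level on $t$. Since $t$ has the lower level, $w^0\ge d'$. By (4.1), $w\ge w^0$ on $t'$ throughout the step. Symmetrically, $w\le w^0$ on $t$.

A forward cell of the current path that lies in $t$ points toward the entering cell. Its flow equals the supply minus the deliveries on its tail side, so it does not fall below its initial value. The same holds for a forward cell in $t'$, using its head side. Hence no forward cell of the path is lost while its pair is being treated. Each pair therefore takes at most $N$ steps. □

**Theorem 4.4** Polynomially many sweeps produce a base flow that is optimal on $G$.

**Proof** Define $x^*,p^*$ and $E$ for $G$, and put $\lambda_v^*=p_v^*-\pi_v$ for every node $v$. A cell $(i,j)\in G$ has $s_{ij}^*=\lambda_i^*-\lambda_j^*\ge0$.

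*Monotone quantities.* Let $d\in\mathcal D$ have level $\lambda$. Put $H=\{v:\lambda_v^*>\lambda\}$ if $d$ is the lower vector, and $H=\{v:\lambda_v^*\ge\lambda\}$ if it is the upper vector. Define
$$\Phi_d(x)=\sum_{e\text{ leaving }H}x_e+\sum_{j\in H}(w_j-d_j)^++\sum_{j\notin H}(d_j-w_j)^+.$$
No cell of $G$ enters $H$. Flow conservation therefore gives
$$\|w-d\|_1=2\Phi_d(x)+\text{constant}.$$
By (4.1), no averaging move increases $\Phi_d$.

Termwise comparison shows that $0\le\Phi_d\le E$. Moreover, the at most $2N$ functions belonging to the levels $\lambda_v^*$ have sum at least $E$. Consequently, if $E=R>0$ at the start of some sweep, then $E\le2NR$ ever after. In particular, $w$ stays in the box
$$B=\prod_j\bigl[d_j^-(p_j^*)-2NR,\ d_j^+(p_j^*)+2NR\bigr].$$

*Each sweep contains a long move.* Consider this sweep or a later one. Suppose it starts at a flow $x^0$ with $E(x^0)>R/2$. Theorem 3.2(b) gives a $\Delta$-admissible path $Z$ from some $k$ to some $l$, with $\Delta\ge R/(16N^4)$ and $c_{x^0}(Z,\Delta)<0$.

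Assume that the moves of the sweep have total length less than $\Delta$. Since $G$ is a forest, every $x_e$ and $w_j$ changes by less than $\Delta$, so the backward cells of $Z$ remain positive. When the pair $(k,l)$ has been treated, no forward cell of $Z$ is violated. At that moment
$$0\le c(Z)+p_k-p_l\le c_{x^0}(Z,\Delta)<0,$$
a contradiction. By Theorem 4.3, the sweep thus contains a move of length at least $\ell=R/(32N^9)$.

*There are few long moves.* Project the vectors of $\mathcal D$ coordinatewise onto $B$. Their $j$th coordinates avoid the interior of $D_j(p_j^*)$, so they lie in two intervals of length $2NR$. Divide these intervals into polynomially many pieces of length at most $\ell/(4N)$.

Classify the vectors by the pieces containing their projected coordinates. Because $\mathcal D$ is totally ordered, only polynomially many classes occur. Choose a set $\mathcal D_0$ with one representative from each class.

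A move of length at least $\ell$ with center $d$ reduces $\|w-d\|_1$ by at least $\ell$. On $B$, projecting $d$ changes this function only by a constant. So the distance to the representative $d'$ of $d$ falls by at least $\ell/2$, and $\Phi_{d'}$ falls by at least $\ell/4$.

The sum $\sum_{d\in\mathcal D_0}\Phi_d$ is nonnegative, nonincreasing and initially at most $|\mathcal D_0|R$. Hence $E\le R/2$ after polynomially many sweeps. Theorem 3.2(c) bounds the number of such halvings. □

**Theorem 4.5** Let $G$ contain the support of a base flow and have at most one cycle. From that flow, an optimum on $G$ can be reached by polynomially many steps with cells of $G$.

**Proof** Suppose $G$ has a cycle. Choose a cell $e$ of the cycle with $x_e=0$, and sweep $G-e$ until the flow is optimal there. If $e$ is not violated, we are done. Otherwise make a step with $e$, and repeat.

After this step the cost is below the minimum on $G-e$, so $x_e$ remains positive from then on. No cell is chosen twice, and there are at most $N$ repetitions. □

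## 5. Exchanging Cells

We describe the choice of cell sets as a game on a directed graph with arc costs and at most $N$ nodes. Let $Z$ be a simple cycle with $c(Z)<0$. Let $T$ be a forest that contains the backward arcs of $Z$ and has all nodes of $Z$ in one tree.

The player names a forward arc $e\notin T$ of $Z$. The cycle $C$ of $T+e$, traversed in the direction of $e$, must satisfy

$$c(C)\le c(Z)/(2N^2).\tag{5.1}$$

The opponent either stops the game or replaces $T$ by $T+e-e'$. Here $e'$ may be any backward arc of $C$ that is not a backward arc of $Z$.

**Theorem 5.1** The player can force the opponent to stop within polynomially many plays, using polynomial work.

**Proof** We work in the tree containing $Z$ and proceed in stages.

At the start of a stage, use node potentials to obtain reduced costs $\hat c$ that vanish on $T$. Their sum over the forward arcs of $Z$ is $c(Z)$. Let $-V$ be their minimum on these arcs. Then $V\ge|c(Z)|/N$, and $-V\le\hat c_e\le NV$ on these arcs. Put $\theta=V/(2N)$.

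Maintain heights $h_v$, initially zero, and put $c^h_{uv}=\hat c_{uv}-h_u+h_v$. Call a tree arc *flat* if $c^h=0$, and call the components of the flat arcs *plateaus*. We preserve two properties.

1. Every forward arc of $Z$ has $c^h\ge-V$. Every nonflat tree arc is a forward arc of $Z$ with $c^h<0$.
2. One plateau, the *bottom*, contains the tail of no negative tree arc. Every other plateau contains the tail of exactly one.

Initially there is one plateau, and no node is marked.

Suppose a forward arc $e$ of $Z$ has its tail in the bottom and $c_e^h\le-\theta$. Then play $e$. The tree path from its head to its tail traverses all its negative arcs forward. Hence $c(C)\le-\theta$, which gives (5.1), and every backward arc of $C$ is flat. The opponent's deletion splits a plateau. The part at which the cycle entered that plateau becomes the new bottom, so both properties persist.

If there is no such arc, mark all nodes of the bottom. End the stage if every node is marked. Otherwise raise the heights on the bottom together, until an entering tree arc becomes flat or a leaving forward arc of $Z$ reaches $c^h=-\theta$. Both properties again persist. At most $N$ raises occur between successive plays.

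Whenever heights are raised, some node is unmarked and has height zero. Heights at the ends of a tree arc differ by at most $(N+1)V$. Thus all heights are at most $N(N+1)V$.

Between two plays of one arc, that arc must have been deleted while flat. The height of its head must therefore have risen by at least $\theta$. It follows that a stage has $O(N^4)$ plays.

Once a node is marked, a forward arc of $Z$ with that tail keeps $c^h\ge-\theta$. At the end of the stage, every forward arc of $Z$ outside $T$ therefore closes a cycle of cost at least $-N\theta=-V/2$. So $V$ at least halves from stage to stage.

Each value of $V$ is positive and is the absolute cost of a cycle in a fixed set of at most $2N$ arcs. By Theorem 3.1 there are $O(N\log N)$ stages. The player can always continue, so the opponent must stop. □

## 6. Replacing Prices by Small Integers

Geometric decrease of $U-\min U$ would not by itself give a bound independent of the data. We shall measure progress with another objective, built from the following theorem. Its bit bound is only logarithmic in the number of prices, which allows us to treat all forests at once.

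**Theorem 6.1** Let $c\in\mathbb R^\mu$, let $\Sigma\subset\mathbb R$ be finite and nonempty, and let $L\ge2$ be an integer. There are an integer vector $\tilde c$ and a map $g:\Sigma\to2\mathbb Z$ such that

$$\operatorname{sign}\bigl(z\cdot c+b(\sigma-\sigma')\bigr)
=\operatorname{sign}\bigl(z\cdot\tilde c+b(g(\sigma)-g(\sigma'))\bigr)\tag{6.1}$$

for all $\sigma,\sigma'\in\Sigma$ and all integral $z,b$ with $\|z\|_\infty,|b|\le L$. The entries of $\tilde c$ and $g$ have absolute value at most some $M\ge1$ with
$$\log M=O\bigl(\mu\log(\mu+|\Sigma|)+\mu L\log L\bigr).$$

**Proof** Write $\tilde c=L!\,u$, and regard $u$ and the values of $g$ as unknowns. For $b\ne0$, condition (6.1) prescribes the sign of
$$(L!/b)\,z\cdot u+g(\sigma)-g(\sigma').$$
For $b=0$, it prescribes the sign of $z\cdot u$. Require each form to be $0$, at least $1$, or at most $-1$, according to its sign. A large multiple of the point $u=c/L!$, $g(\sigma)=\sigma$ satisfies this finite system.

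The $\mu$ columns belonging to $u$ have integer entries of absolute value at most $L\cdot L!$. The other columns form a totally unimodular matrix, because each of its nonzero rows has one $1$ and one $-1$. Put $q=\mu+|\Sigma|$. Expansion along the columns of $u$ bounds every subdeterminant by $(qL\cdot L!)^\mu$.

A minimal face of the feasible set contains a point obtained from a nonsingular square subsystem, with the other variables set to zero. Multiply this point by twice the absolute determinant of that subsystem. The signs are preserved. By Cramer's rule, the coordinates become even integers of absolute value at most $2q(qL\cdot L!)^\mu$. □

## 7. The Entering Rule and Its Convergence

Let $K=N^{c_0}$, where $c_0$ is a sufficiently large absolute integer constant.

For a forest $S$ that is the support of a base flow with prices $p$, choose a *reference flow* $y^S$ on $S$ with $w_j(y^S)\in D_j(p_j)$ for all $j$. We obtain it by applying a fixed deterministic algorithm to this network feasibility problem, so it depends only on $S$. It is optimal on $S$.

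If $y^S$ is not optimal for (2.1), put
$$\Delta_S=\sup\{\Delta>0:\ \text{some $\Delta$-admissible circuit at $y^S$ has } c_{y^S}(Z,\Delta)<0\}.$$
By Theorem 3.2, $0<\Delta_S\le E(y^S)$. From now on, $E$ refers to the set of all cells.

The number $\Delta_S$ can be computed with polynomial work. For each positive entry $\tau$ of $y^S$, allow backward traversal of the cells with $y_e^S\ge\tau$. If a negative cycle exists, record $\tau$. Otherwise find a cheapest path $Z$ for each ordered pair of columns joined by a path. For each of these with $c_{y^S}(Z,0)<0$, record the smaller of $\tau$ and the first zero of $c_{y^S}(Z,\cdot)$. That zero comes from a two-column equation (2.4). The largest recorded number is $\Delta_S$.

**Algorithm 7.1** Start from any base flow $x$. While $x$ has a violated cell, carry out the following *phase*.

1. Put $S=\operatorname{supp}x$, $T=S$, $y=y^S$ and $w^0=w(y^S)$.

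2. Choose $r\in\{0,\dots,K\}$ and an ordered pair $(k,l)$ of distinct columns, uniformly at random. Put $\Delta=2^{-r}\Delta_S$. Adjoin an artificial *return arc* from $l$ to $k$ with cost
$$P_k(w_k^0-\Delta)-P_l(w_l^0+\Delta).$$

3. Allow forward traversal of every arc, and backward traversal of the cells with $y_e^S\ge\Delta$. If there is no negative cycle, end the phase. Otherwise find a simple cycle $Z$ of minimum mean cost [7]. Add forward arcs of $Z$ to $T$ as long as $T$ remains a forest.

4. Play the game of Section 5 with the strategy of Theorem 5.1. After each play $e$, with cycle $C$, use Theorem 4.5 to make $x$ optimal on the set of cells of $T+e$. Then act as the opponent, using the first case that applies.

   (i) If the return arc is backward on $C$, delete it from $T+e$.

   (ii) If a backward cell $e'$ of $C$ has $x_{e'}=0$ and $y_{e'}\le\Delta/K$, delete it. Decompose $x-y$ conformally, and add to $y$ the circuits passing through $e'$.

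   (iii) Otherwise stop the game and end the phase. □

Only the steps of Definition 2.2 change $x$, and the return arc never carries flow. In case (ii), the added circuits have total amount $y_{e'}$, and they make $y_{e'}$ zero. Thus $x$ and $y$ are both supported in $T$ before every play.

Each play changes every $y_e$ and $w_j(y)$ by at most $\Delta/K$. Choose $K$ larger than twice the bound in Theorem 5.1. Up to that many plays,

$$\|y-y^S\|_\infty\le\Delta/2,\qquad\|w(y)-w^0\|_\infty\le\Delta/2.\tag{7.1}$$

In particular, no backward arc of $Z$ is deleted. The opponent's moves are therefore legal, the game ends within that bound, and (7.1) holds throughout. Every phase takes polynomially many steps and polynomial work.

**Theorem 7.2** (Convergence Theorem) Suppose that the demands have finite means and continuous distribution functions.

(a) From any base flow, Algorithm 7.1 reaches an exact optimum of (2.1) in an expected number $(m+n)^{O(1)}$ of steps. Each step enters one cell and strictly decreases the cost. The expected work, counted as in Section 2, is also $(m+n)^{O(1)}$.

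(b) Every base flow is joined to an optimal one by a sequence of at most $(m+n)^{O(1)}$ such steps.

The bounds do not depend on the costs, the supplies or the distributions.

**Proof** We construct an auxiliary objective, show that one random choice in each phase reduces it substantially, and count the phases.

*A. The auxiliary objective.* Let $\Sigma$ contain all node prices of all base flows, and all numbers
$$P_j\bigl(w_j(y^S)\pm2^{-r}\Delta_S\bigr),\qquad -1\le r\le K,$$
for all columns $j$ and all nonoptimal forests $S$ as above. Then $|\Sigma|\le2^\mu N(2K+5)$, and $\Sigma$ does not depend on the random choices.

Apply Theorem 6.1 with $L=2N^3+1$. It gives $\log M\le N^{O(1)}+O(N^2\log K)$, with constants independent of $c_0$. We may therefore choose $c_0$ so that

$$2^K\ge16N^3M.\tag{7.2}$$

By (6.1), $g$ is strictly increasing on $\Sigma$. Extend it to $\mathbb R$ by assigning $g(\sigma)+1$ on the open gap above each $\sigma\in\Sigma$, and $g(\min\Sigma)-1$ below $\Sigma$. Define
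$$\tilde U(x)=\tilde c\cdot x-\sum_j\int_0^{w_j}g(P_j(u))\,du .$$
This function is convex and separable in $x$ and $w$. The algorithm never computes it.

For a base flow $x$ with prices $p$, put $\tilde s_{ij}=\tilde c_{ij}+g(p_i)-g(p_j)$. By (6.1), $\tilde s$ and $s(p)$ have the same signs. As in (2.3),

$$\tilde U(z)-\tilde U(x)=z\cdot\tilde s+\sum_j\int_{w_j(x)}^{w_j(z)}\bigl(g(p_j)-g(P_j(u))\bigr)\,du.\tag{7.3}$$

Hence a base flow that minimizes $U$ on a set of cells also minimizes $\tilde U$ there. It follows that no phase increases $\tilde U(x)$, and that $\tilde U(y^S)=\tilde U(x)$ at the start of a phase.

An optimal base flow $x^*$ exists, since steps decrease the cost and there are finitely many forests. Use it to define $E$, and put $\Gamma(z)=\tilde U(z)-\tilde U(x^*)$. In (7.3) with $x=x^*$, the slacks and integrands are integers of absolute value at most $3M$. They vanish exactly where those of (2.3) do. Therefore

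$$E(z)\le\Gamma(z)\le3M\,E(z).\tag{7.4}$$

*B. A good choice.* Fix the start of a phase, and write $\Gamma=\Gamma(y^S)$. Decompose $x^*-y^S$ conformally. By separable convexity, the decreases of $\tilde U$ obtained from the circuits individually sum to at least $\Gamma$. So some circuit $Z'$, of amount $\tau$, satisfies
$$\int_0^\tau\kappa(t)\,dt\ge\frac{\Gamma}{2N^2},\qquad
\kappa(t)=-\tilde c(Z')-g\bigl(P_k(w_k^0-t)\bigr)+g\bigl(P_l(w_l^0+t)\bigr),$$
where $k,l$ are its ends if it is a path.

The function $\kappa$ is nonincreasing and at most $4NM$. Since $\Delta_S\le E(y^S)\le\Gamma$, inequality (7.2) shows that the part of the integral below $2^{-K}\Delta_S$ is at most $\Gamma/(4N^2)$.

If $\tau\ge2\Delta_S$, then $c_{y^S}(Z',2\Delta_S)\ge0$, and (6.1) gives $\kappa(2\Delta_S)\le0$. Split the remaining range into dyadic intervals. We find $r\in\{0,\dots,K\}$ such that $\Delta=2^{-r}\Delta_S\le\tau$ and

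$$\Delta\,\kappa(\Delta)\ge\frac{\Gamma}{4N^2(K+1)}.\tag{7.5}$$

Call the phase *good* if it chooses this $r$ and the ends $(k,l)$ of $Z'$. If $Z'$ is a cycle, any pair will do. Whatever the past, a phase is good with probability at least $1/(N^2(K+1))$.

*C. Progress in a good phase.* Give the return arc the auxiliary cost $\alpha-\beta$, where
$$\alpha=g\bigl(P_k(w_k^0-\Delta)\bigr),\qquad\beta=g\bigl(P_l(w_l^0+\Delta)\bigr).$$
Let $Z''$ be $Z'$, closed by the return arc if it is a path. Its auxiliary cost is $-\kappa(\Delta)<0$, so $c(Z'')<0$ by (6.1). It is among the cycles allowed in item 3. Thus the game is played, and $c(Z)\le c(Z'')/N$.

By (5.1), every played cycle satisfies $2N^3c(C)\le c(Z'')$. This inequality involves the cell costs and only one difference of elements of $\Sigma$, with coefficients at most $L$. So (6.1) preserves it:

$$\tilde c(C)\le-\kappa(\Delta)/(2N^3).\tag{7.6}$$

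Next, the updates in (ii) do not increase $\tilde U(y)$. If $v$ is the sum of the added circuits, separable convexity gives
$$\tilde U(y+v)+\tilde U(x-v)\le\tilde U(y)+\tilde U(x).$$
Moreover, $x-v$ is a flow on the cells of $T+e$, where $x$ minimizes $\tilde U$. Hence $\tilde U(y+v)\le\tilde U(y)$.

Consider the last play, at which (iii) applies. Let $p$ be the prices of $x$. All cells of $T+e$ have $\tilde s\ge0$, and the return arc is not backward on $C$. Summing auxiliary slacks around $C$ gives

$$\sum_{e'\text{ backward on }C}\tilde s_{e'}+(g(p_k)-\alpha)^++(\beta-g(p_l))^+\ \ge\ -\tilde c(C).\tag{7.7}$$

Apply (7.3) with $z=y$. All its terms are nonnegative, and we bound them as follows.

- A backward cell with $\tilde s_{e'}>0$ has $x_{e'}=0$. Since (ii) does not apply, $y_{e'}>\Delta/K$.
- If $g(p_k)>\alpha$, then $w_k(x)<w_k^0-\Delta$, while $w_k(y)\ge w_k^0-\Delta/2$ by (7.1). The integral for column $k$ is then at least $(g(p_k)-\alpha)\Delta/2$.
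- Symmetrically, the integral for column $l$ is at least $(\beta-g(p_l))^+\Delta/2$.

Combining these bounds with (7.5)–(7.7), we obtain

$$\tilde U(y^S)-\tilde U(x)\ \ge\ \tilde U(y)-\tilde U(x)\ \ge\ \frac{\Delta}{K}\cdot\frac{\kappa(\Delta)}{2N^3}\ \ge\ \frac{\Gamma}{8N^5K(K+1)}.$$

*D. Counting.* No phase increases $\Gamma$. So $O(N^5K^2\log(6M))$ good phases divide it by $6M$, and by (7.4) this at least halves $E$. Theorem 3.2(c) permits only polynomially many such halvings before $E=0$. Thus there are only polynomially many good phases.

The expected wait for each good phase is at most $N^2(K+1)$ phases, which proves (a). Making a good choice in every phase proves (b). □

**Remark 7.3** Randomness is used only to find a good choice without knowing $\tilde U$. We have not obtained an efficient deterministic rule. The theorem also gives no bound for the largest-violation rule suggested in [9], and it does not cover distributions with atoms. □

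## 8. A Numerical Example

The following instance shows why Section 4 must allow a cut cell to return. There are two rows with supplies $4$ and $8$, and all shipping costs are zero. The four demands are uniform on $[0,b_j]$, with $b=(8,6,8,9)$. Take $q_j^-=b_j$ and $q_j^+=0$, so that $\phi_j(w)=(b_j-w)^2/2$ on $[0,b_j]$. Consider the forest
$$G=\{(1,1),(1,2),(2,2),(2,3),(2,4)\}.$$
Table 1 shows three steps with cells of $G$.

| Entering cell | $x_{11}$ | $x_{12}$ | $x_{22}$ | $x_{23}$ | $x_{24}$ | Column prices | $U$ |
|---|---|---|---|---|---|---|---|
| start | 3 | 1 | 0 | 8 | 0 | 5, 5, 0, 9 | 65.5 |
| (2,2) | 4 | 0 | 3 | 5 | 0 | 4, 3, 3, 9 | 57.5 |
| (2,4) | 4 | 0 | 1 | 3 | 4 | 4, 5, 5, 5 | 45.5 |
| (1,2) | 13/4 | 3/4 | 1/2 | 13/4 | 17/4 | all 19/4 | 45.125 |

Table 1

In the first step, the minimizer on the connected tree has $x_{12}=-2/3$, so cell $(1,2)$ is cut. The second step makes that cell violated. The third step restores it and reaches the optimum.
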